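\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bT}{\mathbf{T}}
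\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\bm{\Delta}}\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\al}{\bm{\alpha}}

\title{Approximating the Best Householder Dictionary for Arbitrary Data:\\ A Threshold at $\log n$ Reflections under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Products of a few Householder reflections are used as fast dictionaries, but the guarantees for learning them assume that the data were generated by such a dictionary. We drop this assumption and study two problems: 1) Can we compute the product of $m$ reflections closest to an arbitrary matrix, and 2) For which $m$ can we find a nearly optimal sparsifying product for an arbitrary $n\times p$ data matrix $\bY$? For 1) we show that the problem is NP-hard, and that a greedy algorithm attains half of the best possible improvement over the identity, up to an arbitrarily small additive error. For 2), our main result, we locate a threshold at $m\approx\log n$. Let the sparsity be $k\ge C_\eps m$. A randomized algorithm running in time $2^{O(m/\eps^2)}\poly(np)$ returns $O_\eps(m)$ reflections whose $k$-sparse squared error is at most $\eps\|\bY\|_F^2$ above the optimum for $m$ reflections. For fixed $\eps$ and $m=O(\log n)$, this is polynomial time. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), for a small constant $\eps$, no polynomial-time algorithm gives this guarantee when $\log n\ll m\ll k\le n/2$. If at most $m$ reflections may be returned, we obtain the same error for every $k$ in time $2^{O_\eps(m^2)}\poly(np)$.
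\end{abstract}

\section{Introduction and Related work}

In orthogonal dictionary learning, we are given $\bY\in\R^{n\times p}$ and look for an orthogonal $\bV$ and a sparse $\bX$ with $\bY\approx\bV\bX$. Applying a general $\bV$ to a vector takes $n^2$ operations. Rusu, Gonz\'alez-Prelcic and Heath \cite{rusu16} therefore proposed to take $\bV$ to be a product of $m=O(\log n)$ Householder reflections $\bI-2\bu\bu^\T$, $\|\bu\|=1$, which takes $O(n\log n)$ operations. They fit the reflections by alternating minimization, with no guarantee of global optimality. Dash and Siripuram proved recovery guarantees for one reflection, with random coefficients in \cite{dash24} and with binary coefficients and exhaustive search in \cite{dash25}. Approximation of an orthogonal matrix by a few reflections is studied in \cite{rusu18,dash25}. The paper \cite{dash25} also raises the problem of approximating an arbitrary matrix, and concludes that the obstacles to learning should be sought among polynomial-time algorithms.

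These recovery results, like those for unstructured dictionaries \cite{sww,bai}, assume a generative model. The image data of \cite{rusu16} come with no such model. For arbitrary data, learning a general dictionary is NP-hard \cite{tillmann}. Bhaskara and Tai \cite{bt} give additive guarantees using extra atoms and extra nonzero coefficients, but their output is neither orthogonal nor fast. The approximation scheme of \cite{dexter} takes time at least exponential in the number of atoms, which here is $n$. This leaves two questions.

\begin{enumerate}
\item \emph{Approximation of an arbitrary matrix:} Can the closest product of $m$ reflections be computed efficiently? This is also the dictionary update in alternating minimization.
\item \emph{Learning from arbitrary data:} Can a polynomial-time algorithm compete with the best product of $m$ reflections, and how large can $m$ be?
\end{enumerate}

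For 1), Section \ref{sec:approx} gives a reduction from independent set and a greedy algorithm with a constant-factor guarantee. For 2), Section \ref{sec:learn} shows that $m=O(\log n)$, the range proposed in \cite{rusu16} for speed, is also the limit of polynomial-time learning, assuming Gap-ETH. This statement concerns constant additive error and sparsity $m\ll k\le n/2$, and it allows the learner a constant factor more reflections. The dictionary has about $mn$ parameters, so the main point of the algorithm is that $n$ does not enter the exponent of its running time.

Several tools are borrowed. Projecting on leading singular vectors before a search goes back to work on clustering \cite{dfkvv}, and randomized rounding to \cite{rt}. We use the variational formula for a sum of largest entries from \cite{ot}, and our greedy analysis follows the pattern of \cite{nwf}. Reductions from clique are known for general quadratic objectives over subspaces \cite{lly}; the objective in 1) is a much more special one. The reduction for 2) embeds a robust regression problem, whose hardness is classical \cite{ak}.

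\section{Approximating an arbitrary matrix with a few Householders}
\label{sec:approx}

\subsection{Problem statement and discussion}

For $1\le m\le n$, let $\cH_m$ be the set of products of at most $m$ reflections of $\R^n$, including $\bI$. We write $\|\cdot\|$ for the Euclidean and operator norms. An \emph{isometry} is a matrix with orthonormal columns. The letter $C$ denotes absolute constants, which may change from line to line. Singular value decompositions, polar decompositions and semidefinite programs are treated as solved exactly.

By Scherk's theorem \cite{scherk}, $\cH_m$ consists of the orthogonal $\bW$ with $\rank(\bW-\bI)\le m$. In particular,
\begin{equation}\label{eq:frob}
\|\bW-\bI\|_F^2\le 4m\qquad\text{for }\bW\in\cH_m .
\end{equation}
Given $\bM\in\R^{n\times n}$, define
\[
\phi(\bW)=\tr\big((\bW-\bI)^\T\bM\big),\qquad \phi_m=\max_{\bW\in\cH_m}\phi(\bW).
\]
For orthogonal $\bW$ we have $\|\bM-\bW\|_F^2=\|\bM-\bI\|_F^2-2\phi(\bW)$. Thus projecting $\bM$ on $\cH_m$ amounts to maximizing $\phi$, the improvement over the identity. Minimizing $\|\bY-\bW\bX\|_F$ for known $\bX$ is the case $\bM=\bY\bX^\T$. An eigenvector solves the problem for $m=1$, and the singular value decomposition solves it for $m=n$. The intermediate cases behave differently.

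\subsection{Main Results}

\begin{theorem}[Hardness of projection]\label{thm:proj}
Given $m$ and a matrix $\bM$ with half-integer entries of polynomial size, it is NP-hard to distinguish $\phi_m=m$ from $\phi_m\le m-n^{-C}$. The same problem is W[1]-hard with parameter $m$.
\end{theorem}

\begin{theorem}[Greedy approximation]\label{thm:greedy}
Let $\bM$ be rational and $0<\eta<1$.
\begin{enumerate}
\item For each fixed $m$, a matrix $\bW\in\cH_m$ with $\phi(\bW)\ge\phi_m-\eta$ can be found in time polynomial in the input size and $\log(1/\eta)$.
\item After $s\ge1$ steps, Algorithm \ref{alg:greedy} returns $\bW_s\in\cH_{2s}$ such that, for every $m$,
\[
\phi(\bW_s)\ge\frac{s}{s+\lceil m/2\rceil-1}\,\phi_m-s\eta .
\]
\end{enumerate}
\end{theorem}

For $m\ge2$, the choice $s=\lfloor m/2\rfloor$ gives a factor of at least $1/2$ with at most $m$ reflections. A factor $1-\eps$ is reached with $O(m/\eps)$ reflections.

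\subsection{Algorithm}

The greedy method of \cite{dash25} adds one reflection at a time. We allow two, because a single reflection may offer no improvement. For example, if $\bM$ is a plane rotation through an acute angle $\theta$, every reflection has $\phi=-2\cos\theta<0$, while $\phi_2=2-2\cos\theta$.

\begin{algorithm}[ht]
\caption{Approximating an arbitrary matrix in $\cH_{2s}$}\label{alg:greedy}
\textbf{Input:} $\bM$, $s$, $\eta$ \qquad \textbf{Output:} $\bW_s$
\begin{algorithmic}[1]
\State $\bW_0\gets\bI$
\For{$j=0,\dots,s-1$}
\State Find $\bQ\in\cH_2$ maximizing $\tr((\bQ-\bI)^\T\bM\bW_j^\T)$ to within $\eta$, using part 1 of Theorem \ref{thm:greedy}
\State $\bW_{j+1}\gets\bQ\bW_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Proof}

Every complex number of modulus one, other than $1$, equals $\mu(c)=(c+\ii)/(c-\ii)$ for a unique real $c$. An orthogonal $\bW$ can therefore be written as
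\[
\bW=\bI+\sum_{l=1}^{\rank(\bW-\bI)}(\mu(c_l)-1)\,\bz_l\bz_l^*
\]
with orthonormal $\bz_l\in\mathbb{C}^n$. The next identity turns projection on $\cH_m$ into a search for orthogonal eigenvectors of a non-normal matrix.

\begin{lemma}\label{lem:identity}
Let $\bA$ be real and $\bM=\frac12(\bA^\T+\bI)(\bA-\bI)$. Then
\[
\phi(\bW)=\rank(\bW-\bI)-\sum_l\frac{\|(\bA-\ii c_l\bI)\bz_l\|^2}{1+c_l^2}.
\]
\end{lemma}

\begin{proof}
We have $\phi(\bW)=\sum_l\operatorname{Re}[(\overline{\mu(c_l)}-1)\bz_l^*\bM\bz_l]$. Fix a term and write $\bz^*\bM\bz=a+\ii b$. Since $\overline{\mu(c)}-1=-2(1+\ii c)/(1+c^2)$, the term equals
\[
\frac{-2a+2cb}{1+c^2}=1-\frac{1+2a-2cb+c^2}{1+c^2}.
\]
The symmetric and skew parts of $\bM$ give $1+2a=\|\bA\bz\|^2$ and $2\ii b=\bz^*(\bA-\bA^\T)\bz$. So the last numerator is $\|(\bA-\ii c\bI)\bz\|^2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:proj}}

We reduce from finding an independent set of size $h$ in a graph on the vertices $1,\dots,N$. This problem is NP-hard, and W[1]-hard with parameter $h$ \cite{df}.

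Use one coordinate for each vertex and one for each edge. For a vertex $v$, let $\bb_v$ be the indicator vector of $v$ and its incident edges. For an edge, take its standard basis vector. These vectors are the columns of a matrix $\bB$, and both $\bB$ and $\bB^{-1}$ have entries in $\{0,\pm1\}$. Distinct non-adjacent vertices have orthogonal vectors. For equal or adjacent vertices, the normalized inner product is at least $1/N$.

Let $\mathbf{D}$ be block diagonal, with the block $\left(\begin{smallmatrix}0&-v\\ v&0\end{smallmatrix}\right)$ for each vertex $v$ and the block $\bI_2$ for each edge. Put
\[
\bA=(\bB\otimes\bI_2)\,\mathbf{D}\,(\bB\otimes\bI_2)^{-1},\qquad m=2h,
\]
and take $\bM$ from Lemma \ref{lem:identity}. That lemma gives $\phi_m\le m$. The eigenvalues of $\bA$ other than $1$ are $\pm\ii v$. They are simple, with eigenvectors $\bb_v\otimes(1,\mp\ii)^\T$.

An independent set of size $h$ gives $2h$ orthogonal eigenvectors of this kind. Normalize them and use them as the $\bz_l$, with $c_l=\pm v$. The terms come in conjugate pairs, so $\bW$ is real and orthogonal, and $\phi(\bW)=m$.

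Conversely, suppose that $\bW\in\cH_m$ and $\phi(\bW)>m-\eta^2$, where $\eta$ is a sufficiently small inverse power of $n$. Then $\rank(\bW-\bI)=m$ and $\|(\bA-\ii c_l\bI)\bz_l\|\le\eta(1+|c_l|)$ for every $l$. This forces $|c_l|\le2\|\bA\|+1$, and hence
\[
\|(\mathbf{D}-\ii c_l\bI)(\bB\otimes\bI_2)^{-1}\bz_l\|\le\eta\poly(n).
\]
The matrix $\mathbf{D}$ is normal. At most one of its eigenvalues is at distance less than $1/2$ from $\ii c_l$, and it cannot be the eigenvalue $1$. It follows that $\bz_l$ is within $\eta\poly(n)$ of a unit eigenvector of $\bA$ for some eigenvalue $\pm\ii v_l$, with $|c_l\mp v_l|<1/2$. In particular $c_l\neq0$. As $\bW$ is real, exactly $h$ of the $c_l$ are positive. The corresponding $\bz_l$ are orthonormal, so the vectors $\bb_{v_l}$ have pairwise normalized inner products at most $\eta\poly(n)<1/N$. These $h$ vertices are distinct and independent. \qed

\subsubsection{Proof of Theorem \ref{thm:greedy}}

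Part 1 is an application of Bienstock's theorem \cite{bienstock}. It states that a feasible quadratic program with a fixed number of quadratic constraints, one of them strictly convex, has an $\eta$-feasible and $\eta$-optimal solution computable in time polynomial in the input size and $\log(1/\eta)$. The members of $\cH_m$ are the matrices $\bI+\bU(\bR-\bI)\bU^\T$, where $\bU$ is an $n\times m$ isometry and $\bR$ is orthogonal. We maximize $\tr((\bR-\bI)^\T\bN)$ subject to
\[
\bU^\T\bU=\bI,\qquad \bR^\T\bR=\bI,\qquad \bN=\bU^\T\bM\bU,
\]
and a redundant ball constraint on all variables. These are $O(m^2)$ quadratic constraints. Solve the program to accuracy $\eta/\poly(n,\|\bM\|)$ and replace $\bU$ and $\bR$ by their polar factors.

For part 2, let $\bW^\circ$ attain $\phi_m$. Put $h=\lceil m/2\rceil$ and $g_j=\phi_m-\phi(\bW_j)$. The matrix $\bW^\circ\bW_j^\T\in\cH_{m+2j}$ is an orthogonal direct sum of plane rotations, sign changes and an identity. Grouping the sign changes in pairs gives
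\[
\bW^\circ\bW_j^\T-\bI=\sum_{l=1}^{h+j}(\bQ_l-\bI),\qquad \bQ_l\in\cH_2 .
\]
Hence $g_j=\sum_l(\phi(\bQ_l\bW_j)-\phi(\bW_j))$. The greedy step is within $\eta$ of the largest summand or better, so $g_{j+1}\le(1-\frac1{h+j})g_j+\eta$. Since $g_0=\phi_m$, we get $g_s\le\frac{h-1}{h+s-1}\phi_m+s\eta$. \qed

\section{Learning a Householder Dictionary from arbitrary data}
\label{sec:learn}

We now let the coefficients be unknown. For a matrix or a vector $\bZ$, let $d_k(\bZ)$ be its Frobenius distance from the matrices with at most $k$ nonzero entries per column. The objective of \cite{rusu16} is
\[
L_k(\bV)=\min_{\bX\text{ with $k$-sparse columns}}\|\bY-\bV\bX\|_F^2=d_k(\bV^\T\bY)^2,
\qquad \OPT_{m,k}=\min_{\bV\in\cH_m}L_k(\bV).
\]

\begin{theorem}[Achievability]\label{thm:alg}
Let $\bY\in\R^{n\times p}$ be arbitrary, $1\le m,k\le n$ and $0<\eps\le1/2$. There are randomized algorithms that do the following with probability at least $1/2$.
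\begin{enumerate}
\item Suppose that $n\ge Cm\eps^{-8}$. In time $2^{O(m/\eps^2)}\poly(np)$, return a product $\bV$ of $O(m\eps^{-6})$ reflections with
\[
L_{k'}(\bV)\le\OPT_{m,k}+\eps\|\bY\|_F^2,\qquad k'\le k+C\min(k\eps^{-2},\,m\eps^{-8}).
\]
If $k\ge Cm\eps^{-9}$, this holds with $k'=k$.
\item In time $2^{O(m^2\eps^{-4}\log(1/\eps))}\poly(np)$, return $\bV\in\cH_m$ with $L_k(\bV)\le\OPT_{m,k}+\eps\|\bY\|_F^2$.
\end{enumerate}
Both parts also hold when the sparsity constraints are replaced by $\bX\in\{0,1\}^{n\times p}$, provided in part 1 that $\|\bY\|_F^2\ge Cpm\eps^{-10}$.
\end{theorem}

The error of a dictionary is easy to evaluate, so repetition increases the success probability.

For the converse we use randomized Gap-ETH \cite{dinur16,mr}. It asserts that, for some $\gamma>0$, no randomized $2^{o(s)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $s$ clauses from those in which every assignment violates at least $\gamma s$ clauses.

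\begin{theorem}[Limitations]\label{thm:hard}
Each of the following holds for some constant $c>0$.
\begin{enumerate}
\item Approximating $\OPT_{1,k}$ within a factor $c\sqrt n$ is NP-hard.
\item Assume randomized Gap-ETH. Let $m(n)$ and $k(n)$ be computable in time $\poly(n)$, with $m/\log n\to\infty$, and with $m\le ck$ and $k\le n/2$ for large $n$. No randomized polynomial-time algorithm returns, for every $\bY$ and with probability at least $1/2$, a product $\bV$ of at most $ck$ reflections with
\[
L_{\lfloor(1+c)k\rfloor}(\bV)\le\OPT_{m,k}+c\|\bY\|_F^2 .
\]
\end{enumerate}
\end{theorem}

Part 1 explains why the error in Theorem \ref{thm:alg} is additive. The two theorems meet when $k/m\to\infty$ and $k\le n/2$. For a small fixed $\eps$, competing with $\cH_m$ at the same sparsity using $O(m)$ reflections takes polynomial time if $m=O(\log n)$. Under Gap-ETH it takes superpolynomial time if $m=\omega(\log n)$.

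Algorithm \ref{alg:learn} summarizes the method for part 1 of Theorem \ref{thm:alg}. Up to a small error, a product of few reflections adds to each coordinate a linear function of $O(m/\eps^2)$ principal components. We list the candidate functions for one coordinate. A convex program then chooses a distribution on this list for every coordinate, and imposes orthogonality only in expectation.

\begin{algorithm}[ht]
\caption{Learning a Householder dictionary from arbitrary data}\label{alg:learn}
\textbf{Input:} $\bY$, $m$, $k$, $\eps$ \qquad \textbf{Output:} $\bV$
\begin{algorithmic}[1]
\State Compute the leading left singular vectors $\bF$ of $\bY$ and the set $S$ of Lemma \ref{lem:structure}
\State Form a product $\bJ$ of $|S|$ reflections that spreads each coordinate in $S$ over $\lceil\eps^{-2}\rceil$ coordinates
\State Solve the convex program \eqref{eq:program} for the data $\bJ\bY$ and sparsity $k'$
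\State Draw the rows of $\bD$ independently from the resulting distributions
\State Turn $\bJ\bF+\bD$ into an orthogonal matrix $\bW$ by Lemma \ref{lem:repair}, and output $\bV=(\bW\bJ)^\T$
\end{algorithmic}
\end{algorithm}

Both proofs use the formula
\begin{equation}\label{eq:tail}
d_k(\bz)^2=\max_{\lambda\ge0}\Big[\sum_i\min(z_i^2,\lambda)-k\lambda\Big].
\end{equation}
Indeed, the $k$ entries of largest magnitude contribute at most $k\lambda$ to the sum, and the others at most $d_k(\bz)^2$. Equality holds when $\lambda$ is the $k$th largest $z_i^2$, or when $\lambda=0$ if $k\ge n$.

\subsection{Proof of Theorem \ref{thm:hard}}

A not-all-equal (NAE) clause involves three distinct $\pm1$ variables and forbids two opposite assignments to them. The standard reduction from 3-CNF to NAE formulas has linear size and changes the gap $\gamma$ by a constant factor.

\begin{lemma}\label{lem:gadget}
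Fix $\gamma>0$, and let $c>0$ be sufficiently small in terms of $\gamma$. Take an NAE formula on $v$ variables, where $v$ is a power of two, and integers with $m\le v\le ck$ and $n\ge2k$. In time polynomial in $n$ and the formula size, we can construct $\bY\in\R^{n\times p}$ with $\|\bY\|_F^2\le70pv/m$ such that:
\begin{enumerate}
\item If the formula is satisfiable, then $\OPT_{m,k}\le400p\,(k^{-1/2}+m/k)$.
\item If every assignment violates at least a $\gamma$ fraction of the clauses, then $L_{k'}(\bV)\ge\gamma p/3000$ for every $k'\le(1+c)k$ and every product $\bV$ of at most $ck$ reflections.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be the largest multiple of $m$ with $5N/6+v\le k$. Then $(1-2c)k\le5N/6$. In particular $N\ge k$, and also $v+N\le n$. Split $\{1,\dots,N\}$ into $m$ equal groups. For $i$ in group $g$, let $\bd_i\in\{\pm1\}^v$ be row $g$ of a Hadamard matrix. We write $\circ$ for the entrywise product.

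A \emph{test} consists of a vector $\bt\in\R^v$ and a list $\cL_i$ for every $i\le N$. A clause on the variables $j_1,j_2,j_3$ gives seven tests:
\begin{itemize}
\item For each of its variables $j$, there are two tests with $\bt=\be_j$. In one, all lists are $\{\pm1,\pm2,\pm3\}$. In the other, all lists are $\{\pm1,\pm4,\pm5\}$.
\item The last test has $\bt=\be_{j_1}+2\be_{j_2}+4\be_{j_3}$ and $\cL_i=\{\langle\bd_i\circ\al,\bt\rangle:\al\in\{\pm1\}^v\text{ satisfies the clause}\}$.
\end{itemize}
Every list is a symmetric set of six integers in $[-7,7]$.

Say that $\ba\in\R^v$ \emph{passes} a test at $i$ if $\langle\ba,\bt\rangle$ is at distance less than $1/4$ from $\cL_i$. Suppose that $\ba$ passes all seven tests of a clause at $i$. By the first six, its three relevant entries are within $1/4$ of $\pm1$. By the seventh, the odd integer $\langle\sgn(\ba),\bt\rangle$ is at distance less than $2$ from a list of odd integers, so it belongs to that list. The eight sums $\pm1\pm2\pm4$ are distinct, and therefore $\bd_i\circ\sgn(\ba)$ satisfies the clause. (Take $\sgn0=1$.) In case 2, every $\ba$ thus fails at least a $\gamma/7$ fraction of the tests at every $i$.

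\emph{The data.} Choose a uniformly random test. Then choose $\xi_i$ uniformly from $\cL_i$, pairwise independently. Linear hash functions over $\mathbb{F}_2$ and $\mathbb{F}_3$ provide a uniform sample space of size $\poly(N)$ for this. The columns of $\bY$ are all the outcomes of
\[
\by=\bu+\bw,\qquad \bu=(\sqrt{v/m}\,\bt,\,\mathbf0,\,\mathbf0),\qquad \bw=(\mathbf0,\,\bm\xi/\sqrt N,\,\mathbf0),
\]
where the blocks have sizes $v$, $N$ and $n-v-N$. Then $\|\by\|^2\le70v/m$. The matrix $\E\bw\bw^\T$ is diagonal with entries at most $49/N$. For $\bW\in\cH_s$, put $\bz=\bW\bu+\bw$. By \eqref{eq:frob},
\begin{equation}\label{eq:noise}
\E\|\bW\by-\bz\|^2=\E\|(\bW-\bI)\bw\|^2\le196s/N .
\end{equation}
The entries of the second block of $\bz$ have the form
\[
z_i=(\xi_i-\langle\ba_i,\bt\rangle)/\sqrt N,
\]
where the vectors $\ba_i$ depend only on $\bW$.

\emph{Case 1.} Let $\al$ satisfy the formula. For each group, take the unit vector $\bd_i\circ\al/\sqrt v$ in the first block, and $-\sqrt{m/N}$ times the indicator of the group in the second block. These $2m$ vectors are orthonormal. Let $\bW$ be the product of the $m$ reflections that exchange the two vectors of each group. Then $\ba_i=\bd_i\circ\al$, so $\langle\ba_i,\bt\rangle\in\cL_i$ in every test.

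Given the test, the events $z_i=0$ are pairwise independent and have probability $1/6$. The number of nonzero entries in the second block therefore exceeds $5N/6$ by an amount whose positive part has mean at most $\sqrt N$. Also $z_i^2\le196/N$. Keeping the whole first block gives $\E\,d_k(\bz)^2\le196/\sqrt N$. With \eqref{eq:noise}, we obtain $\E\,d_k(\bW\by)^2\le392(N^{-1/2}+m/N)$.

\emph{Case 2.} Let $\bW=\bV^\T$ and $\lambda=1/(16N)$. At most one member of $\cL_i$ is at distance less than $1/4$ from $\langle\ba_i,\bt\rangle$, and none is when $\ba_i$ fails the test. Hence $\E\min(z_i^2,\lambda)\ge\lambda(5/6+\gamma/42)$. For small $c$ we have $k'\le(5/6+\gamma/84)N$, so \eqref{eq:tail} gives $\E\,d_{k'}(\bz)^2\ge\gamma/1344$. By \eqref{eq:noise},
\[
\E\,d_{k'}(\bW\by)^2\ge\gamma/2688-196c\ge\gamma/3000 .\qedhere
\]
\end{proof}

Since $d_k$ is $1$-Lipschitz, the entries of $\bY$ may be rounded to $O(\log n)$ bits without closing this gap.

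For part 1 of the theorem, the PCP theorem (see \cite{dinur07}) gives a $\gamma>0$ for which the two cases are NP-hard to distinguish. Pad $v$ to a power of two and take $m=1$, $k=\lceil v/c\rceil$ and $n=2k$. The bounds in the two cases differ by a factor $\Omega(\sqrt n)$.

For part 2, a Gap-ETH instance with $s$ clauses gives an NAE formula with $v=\Theta(s)$ variables after padding. Let $n$ be the least integer with $m(n)\ge v$. Since $m(n)/\log n\to\infty$, we have $n=2^{o(s)}$. Apply Lemma \ref{lem:gadget} with $k=k(n)$ and with $v$ in place of $m$. If the formula is satisfiable, a successful run of the algorithm has error at most $(800\sqrt c+70c)p$. For small $c$, this is less than $\gamma p/3000$. Evaluating the errors of a few runs therefore distinguishes the two cases in time $2^{o(s)}$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

We normalize $\|\bY\|_F=1$ and prove the bounds with error $C\eps$. Dividing $\eps$ by a constant then gives the theorem.

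Put $r_0=\lceil m/\eps^2\rceil$ and $r=\min(n,r_0)$. Let $\bF$ be the $n\times r$ isometry of leading left singular vectors of $\bY$. Write
\[
\bY=\bF\bT+\bR,\qquad \bT=\bF^\T\bY .
\]
Then $\|\bT\|_F\le1$ and $\|\bR\|^2\le1/r_0\le\eps^2/m$. For every $\bW$,
\begin{equation}\label{eq:pca}
\big\|\bW\bY-\big(\bY+(\bW-\bI)\bF\bT\big)\big\|_F=\|(\bW-\bI)\bR\|_F\le\frac{\eps}{\sqrt m}\|\bW-\bI\|_F .
\end{equation}
We will therefore search for the $n\times r$ matrix $\bD=(\bW-\bI)\bF$. Orthogonality of $\bW$ requires the following matrix to vanish:
\[
\Gam(\bD)=(\bF+\bD)^\T(\bF+\bD)-\bI .
\]
The first lemma confines the large rows of a good $\bD$ to a small known set.

\begin{lemma}\label{lem:structure}
For $0<\tau\le\eps$, we can compute in polynomial time a set $S$ of rows, with $m\le|S|\le Cm/(\eps\tau)^2$, for which there exists a matrix $\bD^\circ$ such that:
\begin{enumerate}
\item $\rank\bD^\circ\le m$, $\|\bD^\circ\|\le2$ and $\Gam(\bD^\circ)=\mathbf0$;
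\item the rows of $\bF$ and $\bD^\circ$ outside $S$ have norm at most $\tau$;
\item $d_k(\bY+\bD^\circ\bT)\le\sqrt{\OPT_{m,k}}+5\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\lceil4m/\tau^2\rceil$ and sort the rows of $\bY$ by decreasing norm. Let $S_0$ index the first $\lceil h/\eps^2\rceil$ rows and $S_1$ the next $h$, stopping if the rows run out. Let $S$ consist of $S_0$, $S_1$ and the at most $r/\tau^2$ indices at which the row of $\bF$ has norm above $\tau$.

Let $\bW\in\cH_m$ minimize $d_k(\bW\bY)$. Call an index \emph{heavy} if its row of $\bW-\bI$ has norm above $\tau$. By \eqref{eq:frob}, there are at most $h$ heavy indices. Let the permutation matrix $\bm\Pi$ exchange those outside $S_0\cup S_1$ with distinct non-heavy indices in $S_1$. It moves at most $2h$ rows of $\bY$, each of squared norm at most $\eps^2/h$. Hence $\|\bm\Pi^\T\bY-\bY\|_F\le3\eps$.

All heavy indices of $\bW^\circ=\bm\Pi\bW\bm\Pi^\T\in\cH_m$ lie in $S$. Since $d_k$ is invariant under row permutations, $d_k(\bW^\circ\bY)\le d_k(\bW\bY)+3\eps$. Take $\bD^\circ=(\bW^\circ-\bI)\bF$ and apply \eqref{eq:frob} and \eqref{eq:pca}.
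\end{proof}

The next lemma is the main step. It finds all the small rows at once.

\begin{lemma}\label{lem:round}
We are given an orthogonal projection $\bP$ on $\R^r$, a set $S$ of rows (possibly empty), and the rows in $S$ of an otherwise unknown matrix $\bD^*=\bD^*\bP$. Suppose that
\[
\|\bD^*\|_F^2\le25m,\qquad \|\Gam(\bD^*)\|\le25\eps,
\]
and that the rows of $\bF$ and $\bD^*$ outside $S$ have norm at most $4\eps$. In time $2^{O(r_0)}\poly(np)$ we can produce $\bD=\bD\bP$ such that, with probability at least $1/2$,
\[
\|\bD\|_F^2\le Cm,\qquad \|\Gam(\bD)\bP\bT\|_F\le C\eps,\qquad d_k(\bY+\bD\bT)^2\le d_k(\bY+\bD^*\bT)^2+C\eps .
\]
\end{lemma}

\begin{proof}
\emph{The program.} Consider the radii $\rho=4\eps2^{-l}$ for $0\le l\le\lceil\log_2n\rceil$. The candidate rows are
\[
\cN=\big\{\rho\,\bP\ba/\sqrt{r_0}\ :\ \rho\text{ a radius},\ \ba\in\mathbb{Z}^r,\ \|\ba\|^2\le4r_0\big\}.
\]
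They have norm at most $8\eps$. The number of choices of $\ba$ is at most $e^{4r_0}(\sum_{z\in\mathbb{Z}}e^{-z^2})^r=2^{O(r_0)}$.

The variables are probability distributions $\pi_i$ on $\cN$, one for each $i\notin S$. They define a random matrix $\bD$ whose rows outside $S$ are independent with these laws, and whose rows in $S$ are the given ones. With $\bZ=\bY+\bD\bT$ and a large absolute constant $C_0$, we solve
\begin{equation}\label{eq:program}
\begin{aligned}
&\text{minimize}&&\Phi=\sum_{j=1}^p\max_{\lambda\ge0}\Big[\sum_{i=1}^n\E\min(Z_{ij}^2,\lambda)-k\lambda\Big]\\
&\text{subject to}&&\E\|\bD\|_F^2\le C_0m,\qquad \|\E\,\Gam(\bD)\|\le C_0\eps .
\end{aligned}
\end{equation}
Let $\bg_i^\T$ be the rows of $\bG=\bF+\bD$, so that $\Gam(\bD)=\sum_i\bg_i\bg_i^\T-\bI$. Every expectation in \eqref{eq:program} is a sum over rows, and so is affine in $(\pi_i)$. Each maximum is attained at $0$ or at one of the at most $n|\cN|$ possible values of $Z_{ij}^2$. Thus \eqref{eq:program} is a semidefinite program of size $2^{O(r_0)}\poly(np)$.

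\emph{A good feasible point.} For $i\notin S$, let $\rho_i$ be the least radius that is at least the norm of row $i$ of $\bD^*$. Then $\sum_i\rho_i^2\le Cm$. Round each entry of this row, independently and without bias, to a neighbouring multiple of $\rho_i/\sqrt{r_0}$, and then apply $\bP$. The result lies in $\cN$. We obtain $\bD=\bD^*+\bm\Xi$, where
\[
\E\,\bm\Xi=\mathbf0,\qquad \E\,\bm\Xi^\T\bm\Xi\preceq\frac{\sum_i\rho_i^2}{r_0}\,\bI\preceq C\eps^2\bI,\qquad \E\|\bm\Xi\|_F^2\le Cm .
\]
Since $\E\,\Gam(\bD)=\Gam(\bD^*)+\E\,\bm\Xi^\T\bm\Xi$, this point is feasible. By \eqref{eq:tail}, its value is at most $\E\,d_k(\bZ)^2$. Moreover $\E\|\bm\Xi\bT\|_F^2\le C\eps^2$ and $\|\bY+\bD^*\bT\|_F\le C$. As $d_k$ is $1$-Lipschitz, the optimal value satisfies
\begin{equation}\label{eq:value}
\Phi\le d_k(\bY+\bD^*\bT)^2+C\eps .
\end{equation}

\emph{Orthogonality after sampling.} Now draw $\bD$ from an optimal solution. The rows outside $S$ are independent and satisfy $\|\bg_i\|\le12\eps$. For a fixed vector $\bt$,
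\[
\E\|(\Gam(\bD)-\E\,\Gam(\bD))\bt\|^2\le\sum_{i\notin S}\E\big[\|\bg_i\|^2\langle\bg_i,\bt\rangle^2\big]
\le144\eps^2\,\bt^\T\E[\bG^\T\bG]\,\bt\le C\eps^2\|\bt\|^2 .
\]
Summing over the columns of $\bP\bT$ and using the second constraint gives $\E\|\Gam(\bD)\bP\bT\|_F^2\le C\eps^2$.

\emph{Error after sampling.} For $i\notin S$, let $h_{ij}(\lambda)=\min(Z_{ij}^2,\lambda)-\min(Y_{ij}^2,\lambda)$. By \eqref{eq:tail},
\[
d_k(\bZ)^2\le\Phi+\sum_jD_j,\qquad D_j=\sup_{\lambda\ge0}\Big|\sum_{i\notin S}\big(h_{ij}(\lambda)-\E\,h_{ij}(\lambda)\big)\Big| .
\]
Fix $\bD$ and consider the continuous curve $\bh_j(\lambda)=(h_{ij}(\lambda))_{i\notin S}$. Each coordinate starts at zero, keeps its sign and is nondecreasing in absolute value. Therefore
\[
\|\bh_j(\lambda')-\bh_j(\lambda)\|^2\le\|\bh_j(\lambda')\|^2-\|\bh_j(\lambda)\|^2\qquad\text{for }\lambda\le\lambda'.
\]
So the curve can be covered by at most $1+u^{-2}$ balls of radius $u\|\bh_j(\infty)\|$. Symmetrization and Dudley's entropy bound \cite{vershynin} now give $\E D_j\le C\,\E\|\bh_j(\infty)\|$. If $\bt_j$ is column $j$ of $\bT$, then
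\[
|h_{ij}(\infty)|=|Z_{ij}-Y_{ij}|\,|Z_{ij}+Y_{ij}|\le8\eps\|\bt_j\|\,|Z_{ij}+Y_{ij}| .
\]
By Cauchy--Schwarz, $\E\sum_jD_j\le C\eps\|\bT\|_F\,\E\|\bZ+\bY\|_F\le C\eps$. The last step uses $\bZ=\bR+\bG\bT$ and $\E\|\bG\bT\|_F^2\le1+C_0\eps$.

Apply Markov's inequality to $\|\bD\|_F^2$, $\|\Gam(\bD)\bP\bT\|_F^2$ and $\sum_jD_j$. Together with \eqref{eq:value}, this proves the lemma.
\end{proof}

The matrix $\Gam(\bD)$ need not be small in operator norm. The following lemma shows that being small on the data is enough.

\begin{lemma}\label{lem:repair}
Let $\bD=\bD\bP$, $\Gam=\Gam(\bD)$ and $\bZ=\bY+\bD\bT$. In polynomial time we can find:
\begin{enumerate}
\item if $\bP=\bI$, a product $\bW$ of at most $2r$ reflections with $\|\bW\bY-\bZ\|_F\le\|\Gam\bT\|_F+5\eps\|\bD\|_F/\sqrt m$;
\item if $\rank\bP=m$, a matrix $\bW\in\cH_m$ with $\|\bW\bY-\bZ\|_F\le5\|\Gam\bP\bT\|_F+2\eps$.
\end{enumerate}
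\end{lemma}

\begin{proof}
Let the isometry $\bQ$ be a polar factor of $\bG=\bF+\bD$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$,
\begin{equation}\label{eq:polar}
\|(\bQ-\bG)\bt\|\le\|(\bG^\T\bG-\bI)\bt\|\qquad\text{for all }\bt .
\end{equation}
A polar factor is a nearest isometry in Frobenius norm, so $\|\bQ-\bF\|_F\le2\|\bD\|_F$.

We use the following operation twice. Let $\bA$ and $\bA'$ be isometries into a space whose dimension is at least their total number of columns. Put $\bN=\bA'^\T\bA$. The Gram matrix of $\bA-\bA'\bN$ is $\bI-\bN^\T\bN$. Choose a polar factor $\hat\bA$ of $\bA-\bA'\bN$ whose range is orthogonal to that of $\bA'$. The argument for \eqref{eq:polar} and the bound $\|\bN\|\le1$ give
\begin{equation}\label{eq:orth}
\|(\hat\bA-\bA)\bs\|\le2\|\bA'^\T\bA\bs\|\qquad\text{for all }\bs .
\end{equation}

For part 1, work in the span of the columns of $\bF$ and $\bQ$, which has dimension at most $2r$. Let $\bA$ complete $\bF$ to an orthonormal basis of this span, and take $\bA'=\bQ$. As $\bQ^\T\bA=(\bQ-\bF)^\T\bA$, we have $\|\hat\bA-\bA\|_F\le2\|\bQ-\bF\|_F$. Define $\bW\bF=\bQ$ and $\bW\bA=\hat\bA$, and let $\bW$ fix the orthogonal complement of the span. Then $\bW$ is orthogonal, $\rank(\bW-\bI)\le2r$, and
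\[
\|\bW-\bI\|_F\le\sqrt5\,\|\bQ-\bF\|_F\le5\|\bD\|_F .
\]
Now apply \eqref{eq:pca} and \eqref{eq:polar}.

For part 2, let $\bB$ and $\bB'$ be orthonormal bases of the range and the kernel of $\bP$. Take $\bA=\bQ\bB$ and $\bA'=\bF\bB'=\bG\bB'$. Since $\bA'^\T\bG\bB=\bB'^\T\Gam\bB$, \eqref{eq:polar} gives $\|\bA'^\T\bA\bs\|\le2\|\Gam\bB\bs\|$. By \eqref{eq:polar} and \eqref{eq:orth},
\[
\|(\hat\bA-\bG\bB)\bs\|\le5\|\Gam\bB\bs\| .
\]
Send the $m$ columns of $\bF\bB$ to those of $\hat\bA$ in turn, each time reflecting along the difference between the current column and its target. These reflections fix $\bF\bB'$ and the columns already placed. Their product $\bW\in\cH_m$ satisfies $\|(\bW\bF-\bG)\bT\|_F\le5\|\Gam\bP\bT\|_F$. Now apply \eqref{eq:frob} and \eqref{eq:pca}.
\end{proof}

Combining the last two lemmas, whenever the hypotheses of Lemma \ref{lem:round} hold with $\bP=\bI$ or $\rank\bP=m$, we obtain with probability at least $1/2$ a matrix $\bW$ with
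\begin{equation}\label{eq:combined}
d_k(\bW\bY)^2\le d_k(\bY+\bD^*\bT)^2+C\eps .
\end{equation}
It remains to deal with the large rows. For part 1 we spread them out, and for part 2 we enumerate them.

\subsubsection{Proof of part 1}

Apply Lemma \ref{lem:structure} with $\tau=\eps^2$, so that $|S|\le Cm\eps^{-6}$. Let $q=\lceil\eps^{-2}\rceil$. By assumption $n\ge q|S|$. We can therefore choose disjoint sets $I_i$ of $q$ coordinates, one for each $i\in S$, with $I_i\cap S=\{i\}$. Let $\bJ$ be the product of the reflections that exchange $\be_i$ and $\mathbf1_{I_i}/\sqrt q$.

A row of $\bJ$ indexed by $I_i$ is a unit vector supported on $I_i$, with entry $q^{-1/2}$ at position $i$. Hence every row of $\bJ\bF$ and of $\bJ\bD^\circ$ has norm at most
\[
2/\sqrt q+\sqrt q\,\eps^2\le4\eps .
\]
Also, $\bJ$ maps $k$-sparse vectors to $k'$-sparse vectors, where $k'=k+q\min(k,|S|)$. Thus
\[
d_{k'}(\bJ\bY+\bJ\bD^\circ\bT)\le d_k(\bY+\bD^\circ\bT)\le\sqrt{\OPT_{m,k}}+5\eps .
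\]
The data $\bJ\bY$ have leading singular vectors $\bJ\bF$ and the same matrix $\bT$. Lemma \ref{lem:round} applies to them with sparsity $k'$, with $\bP=\bI$ and $\bD^*=\bJ\bD^\circ$, and with no given rows. By \eqref{eq:combined}, the matrix $\bV=(\bW\bJ)^\T$ satisfies $L_{k'}(\bV)\le\OPT_{m,k}+C\eps$. It is a product of at most $2r+|S|$ reflections, and the running time is that of Lemma \ref{lem:round}.

If $k\ge Cm\eps^{-9}$, then $k'-k\le\eps k$. Every entry of a vector $\bz$ outside its $k$ largest has square at most $\|\bz\|^2/k$. Hence $L_k(\bV)\le L_{k'}(\bV)+\eps$.

\subsubsection{Proof of part 2}

For $d\ge m$, we can list $(C/\eps)^{dm}$ matrices that approximate, within $\eps/2$ in operator norm, every $d\times m$ matrix of norm at most $2$. To do so, list the matrices of Frobenius norm at most $3\sqrt m$ on a grid of mesh $\eps/(C\sqrt d)$. A volume bound gives their number. Unbiased independent rounding to this grid has expected operator-norm error at most $\eps/2$, by the standard bound for matrices with independent bounded entries \cite{vershynin}.

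Apply Lemma \ref{lem:structure} with $\tau=\eps$, so that $|S|\le Cm\eps^{-4}$. Choose an $r\times m$ isometry $\bB^\circ$ with $\bD^\circ=\bD^\circ\bB^\circ\bB^{\circ\T}$. We enumerate all pairs $(\bB,\bA)$, where $\bB$ is the polar factor of a listed $r\times m$ matrix and $\bA$ is a listed $|S|\times m$ matrix. There are $2^{O(m^2\eps^{-4}\log(1/\eps))}$ pairs. Writing $\bD_S^\circ$ for the rows of $\bD^\circ$ in $S$, one pair satisfies
\[
\|\bB-\bB^\circ\|\le\eps,\qquad \|\bA-\bD^\circ_S\bB\|\le\eps .
\]
For this pair, put $\bP=\bB\bB^\T$. Let $\bD^*$ equal $\bA\bB^\T$ on $S$ and $\bD^\circ\bP$ elsewhere. Then $\bD^*=\bD^*\bP$ and $\|\bD^*-\bD^\circ\|\le5\eps$. Consequently
\[
\|\Gam(\bD^*)\|\le10\eps+25\eps^2\le25\eps,\qquad \|\bD^*\|_F^2\le(2+5\eps)^2m\le25m,
\]
and $d_k(\bY+\bD^*\bT)\le\sqrt{\OPT_{m,k}}+10\eps$. The rows outside $S$ still have norm at most $\eps$. So \eqref{eq:combined} gives $\bW\in\cH_m$ with $L_k(\bW^\T)\le\OPT_{m,k}+C\eps$. We run the procedure for every pair, discard infeasible programs, and return the dictionary with the least error.

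\subsubsection{Binary coefficients}

After normalization the alphabet is $\{0,a\}$, where $1/a$ is the original value of $\|\bY\|_F$. Replace $d_k$ by the distance $d$ to $\{0,a\}^{n\times p}$. It is $1$-Lipschitz, invariant under row permutations, and at most the Frobenius norm. Two steps change.

In Lemma \ref{lem:round}, use the affine objective $\Phi=\sum_{i,j}\E\,\psi(Z_{ij})$, where $\psi(z)=\min(z^2,(z-a)^2)$. Put $h_{ij}=\psi(Z_{ij})-\psi(Y_{ij})$, and note that $|h_{ij}|\le|Z_{ij}-Y_{ij}|(|Z_{ij}|+|Y_{ij}|)$. There is no supremum over $\lambda$, so a variance bound and Cauchy--Schwarz give $\E\sum_jD_j\le C\eps$.

In part 1, every $\bX\in\{0,a\}^{n\times p}$ satisfies $\|\bJ\bX-\bX\|_F\le2a\sqrt{pq|S|}\le\eps$, by the assumption on $\|\bY\|_F$. Hence $d(\bJ\bZ)\le d(\bZ)+\eps$ for all $\bZ$. This replaces the passage from $k$ to $k'$, and completes the proof of Theorem \ref{thm:alg}. \qed

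\subsection{Illustration of Theorems \ref{thm:alg} and \ref{thm:hard}}

Let the columns of $\bY$ be $(1,\bm\xi/\sqrt N)$ for all $\bm\xi\in\{\pm1\}^N$, with $N$ even, and let $k=N/2+1$. The matrix $\bY\bY^\T$ is diagonal, so the standard basis is already a basis of principal components. Its error is $1/2$ per column.

Now take the reflection that exchanges $(1,\mathbf0)$ and $(0,\mathbf1/\sqrt N)$. Up to a mean squared error $O(1/N)$, it sends each column to $(0,(\bm\xi+\mathbf1)/\sqrt N)$. About half of these entries are zero, and the average error falls to $O(N^{-1/2})$. The reflection uses the leading principal component to shift every other coordinate by a well-chosen amount. With many principal components, choosing these shifts can encode a satisfiability problem, as in Lemma \ref{lem:gadget}. Lemma \ref{lem:round} shows that the $n$ shifts can be coordinated in time polynomial in the data size and the number of candidates for one shift.

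\section{Discussion and Future Work}

Our results also apply to samples from an arbitrary distribution on the unit ball. With $\poly(n/\eps)$ samples, the empirical and expected errors are uniformly close over orthogonal dictionaries \cite{gribonval}, so Theorem \ref{thm:alg} gives a learner that needs no generative model. Conversely, take the uniform distribution on the columns constructed for part 2 of Theorem \ref{thm:hard}, scaled by a constant. In the range of that theorem, and under Gap-ETH, free access to samples does not make a polynomial-time learner succeed. This is a computational limitation of the kind anticipated in \cite{dash25}, for sparse coefficients and data without a model.

Some questions remain open. If the learner may use at most $m$ reflections, we have polynomial time for $m=O(\sqrt{\log n})$ and conditional hardness for $m=\omega(\log n)$, and we do not know what happens in between. Theorem \ref{thm:hard} does not cover constant sparsity or binary coefficients. We also do not know whether the factor $1/2$ in Theorem \ref{thm:greedy} can be improved. Finally, the powers of $1/\eps$ in Theorem \ref{thm:alg} are too large for practical use. It would be useful to know whether the program \eqref{eq:program} performs well with a much shorter list of candidate rows.

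\end{document}
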